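\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks
\title{The Minimum Public Communication for Private Distributed Storage With Unlimited Secret Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A user who shares an independent secret key with each of $L$ servers stores a $k$-bit file by sending one public message. The message must be independent of the file. Together with any $t$ keys it must determine the file, and together with any $z$ keys, $1\le z<t$, it must reveal at most a fraction $\alpha$ of the file. We ask how short the message can be when key length, storage, and local randomness are unlimited, and the file may be as short as one bit. For $0<\alpha<1$, the answer is $k\frac{L-z}{t-z}+(L-t)\log\frac{L-z}{t-z}$, up to factors that depend only on $\alpha$. For $\alpha=0$, the answer, up to absolute constant factors, has the additional term $(L-t)\log\frac{\sqrt L+\sqrt z}{\sqrt L-\sqrt z}$. Linear strategies can miss these values by a factor polynomial in $L$. For $z=1$, fixed $k$ and $\alpha<1$, and $L/t\to\infty$, we also find the leading constant, which is the Hamming distortion-rate function of the file at rate $\alpha k$.
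\end{abstract}
\begin{IEEEkeywords}
Distributed storage, secret sharing, public communication, privacy leakage, short secrets.
\end{IEEEkeywords}

\section{Introduction}
Secret sharing \cite{shamir,blakley} protects a file against both the loss and the compromise of some of the servers that hold it. When the shares have to travel over a public channel, this protection consumes secret key bits and transmitted bits. Chou \cite{chou} and Keshvari and Chou \cite{kc} quantified these costs for $L$ servers, of which any $t$ must recover the file and any $z$ may learn at most a fraction $\alpha$ of it. They fix the key length and store the longest file that the keys allow.

In this paper, we consider the opposite situation. The user has far more key material than data, for instance because the file is a flag or a short password, and wants to transmit as little as possible. How many public bits are needed if the keys are arbitrarily long and the user may encode across them?

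Our main contribution is the answer, up to constant factors, for every file length $k$ and all $1\le z<t\le L$. Define
\begin{align}
\Phi\triangleq k\,\frac{L-z}{t-z}+(L-t)\log\frac{L-z}{t-z},\qquad
\Psi\triangleq (L-t)\log\frac{\sqrt L+\sqrt z}{\sqrt L-\sqrt z}.\label{phipsi}
\end{align}
The minimum message length has order $\Phi$ for each fixed $\alpha\in(0,1)$, and order $\Phi+\Psi$ for $\alpha=0$. Thus $\Psi$ is the price of perfect privacy. When $z=1$, $k$ and $\alpha<1$ are fixed, and $L/t\to\infty$, we also obtain the exact leading constant. The following table lists some consequences for a one-bit file as $L\to\infty$, where $H_b$ is the binary entropy function restricted to $[0,1/2]$.
\begin{center}
\begin{tabular}{l|l|l}
Thresholds & $\alpha=0$ & Fixed $\alpha\in(0,1)$\\ \hline
$t=2$, $z=1$ & $(\frac12+o(1))L\log L$ & $(H_b^{-1}(1-\alpha)+o(1))L\log L$\\
$z=t-1$, $t<L$ & $\Theta((L-t)\log L)$ & $\Theta((L-t)\log(L-t+1))$\\
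$z=L-t=\lfloor\sqrt L\rfloor$ & $\Theta(L^{1/4})$ & $\Theta(1)$\\
$z=L-t=\lfloor L^{1/3}/6\rfloor$ & $2$ & at most $2$
\end{tabular}
\end{center}

\subsection{Comparison With Previous Work \cite{chou,kc}}
In \cite{chou,kc}, the message to a server depends on that server's key and on no other key, and the achievability results take lengths for which the required codes exist. It is then optimal to create secret shares and encrypt each with a one-time pad. We keep the reliability, privacy leakage, and security constraints of \cite{kc} and remove these two restrictions. Our converse results therefore also hold for the total communication in that model.

The optimal strategies change. Every strategy of \cite{kc}, and every linear strategy in our model, sends at least $L-t+1$ bits (see Section~\ref{secopt}), which the last two rows of the table beat by a polynomial factor. The converse arguments change too. Entropy arguments of the kind used in \cite{kc} give the first term of $\Phi$, for which we claim no novelty. The other terms do not grow with $k$ and need different methods.

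\subsection{Comparison With Other Related Work}
Secret sharing by public communication from keys or correlated sources is studied in \cite{chou2,sultana}, in terms of rates for long secrets. Reducing a threshold broadcast to about $L-t$ field elements is a known idea in threshold encryption \cite{daza}.

For short secrets, the closest results are lower bounds on share size. Kilian and Nisan showed that a $2$-out-of-$L$ sharing of one bit has total length at least $L\log L$; see \cite{ccx}. Cascudo, Cramer, and Xing \cite{ccx} showed that some share has at least $\log\frac{L-z+1}{t-z}$ bits. Bogdanov, Guo, and Komargodski \cite{bgk} used Fourier analysis to prove the bound $\log\frac{t+1}{t-z}$ for $t<L$. In our model the keys, conditioned on the message, form a secret sharing scheme, so these bounds constrain only the key length, which is free. We must instead bound how far the shares are from being independent, over alphabets of any size. The two questions have different answers: the first row of the table is half of the Kilian--Nisan bound. We are not aware of earlier bounds, upper or lower, that give the orders $\Phi$ and $\Phi+\Psi$ in general.

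Several of our tools are borrowed. Most of our strategies are zero-error fuzzy extractors \cite{dors}. They use algebraic-geometric secret sharing \cite{cc}, helper data for a quantizer \cite{lt}, and extraction by a random walk on a cycle \cite{kz}. Section~\ref{secsharp} uses the greedy construction of linear covering codes \cite{cf}. The converses use Marton's transportation inequality \cite{marton}, the idea of conditioning on random coordinates to reduce correlation \cite{rt}, and the Chebyshev polynomial method for bounding distances in graphs \cite{cfm}.

\subsection{Paper Organization}
The model is defined in Section~\ref{secmodel}. Section~\ref{secmain} determines the order of the minimum communication, and Section~\ref{secsharp} the leading constant for $z=1$. Section~\ref{secend} lists what remains open. The appendices contain the converse proofs.

\section{Problem Statement}\label{secmodel}
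Notation: Logarithms are in base two, $\llbracket a,b\rrbracket\triangleq[a,b]\cap\mathbb Z$, and $[x]^+\triangleq\max(x,0)$. The Hamming distance $d(x,x')$ between two key vectors is the number of servers at which they differ. Constants in $O(\cdot)$ are absolute unless a subscript shows what they depend on.

The servers are indexed by $\mathcal L\triangleq\llbracket1,L\rrbracket$. Server $l$ and the user know a key $K_l\in\{0,1\}^n$, and $K_{\mathcal U}\triangleq(K_l)_{l\in\mathcal U}$. The user also holds a file $F\in\{0,1\}^k$, $k\ge1$, and a finite string $R$ of random bits. All these variables are uniform and jointly independent.

\begin{definition}
Let $1\le z<t\le L$ and $\alpha\in[0,1)$. An $(\alpha,t,z)$ strategy of length $r$ is a message $M\in\{0,1\}^r$, computed from $(R,K_{\mathcal L},F)$, such that
\begin{align}
H(F|M,K_{\mathcal A})&=0\quad\text{if }|\mathcal A|\ge t,&&\text{(Reliability)}\label{rel}\\
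I(F;M,K_{\mathcal U})&\le\alpha k\quad\text{if }|\mathcal U|\le z,&&\text{(Privacy leakage)}\label{priv}\\
I(F;M)&=0.&&\text{(Security)}\label{sec}
\end{align}
For given $L$ and $k$, let $r_*(\alpha,t,z)$ be the least such $r$ over all key lengths $n$ and all lengths of $R$.
\end{definition}
Storage is not constrained, so Server $l$ may keep $(M,K_l)$. Throughout, we write
\[
m\triangleq L-t,\qquad g\triangleq t-z,\qquad h\triangleq L-z=m+g
\]
for the number of servers that may be missing, the gap between the thresholds, and the number of honest servers. From \eqref{phipsi}, we have
\begin{align}
\Phi=\frac{kh}{g}+m\log\frac hg\ge k+\frac{m^2}{h},\qquad
\Phi+\Psi\ge\frac{kh}g+m\log\frac Lg+m\sqrt{\frac zL},\label{elem}
\end{align}
because $\log(h/g)\ge m/h$ and $\Psi=2m\log(1+\sqrt{z/L})+m\log(L/h)$.

\begin{definition}
Let $p_{\alpha,k}$ be the unique $p\in(0,1-2^{-k}]$ such that
\begin{align}
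H_b(p)+p\log(2^k-1)=(1-\alpha)k,\label{fano}
\end{align}
where $H_b(p)\triangleq-p\log p-(1-p)\log(1-p)$.
\end{definition}
The left side of \eqref{fano} increases from $0$ to $k$ on $[0,1-2^{-k}]$. The number $p_{\alpha,k}$ is the distortion-rate function, at rate $\alpha k$, of $F$ viewed as one symbol under Hamming distortion. In particular, $p_{0,k}=1-2^{-k}$.

\section{Main Results}\label{secmain}
We state the converses in Section~\ref{secconv} and the resulting characterization in Section~\ref{secopt}. The strategies that match the converses are constructed in Section~\ref{secach}.

\subsection{Impossibility Results}\label{secconv}
Let $k\ge1$, $1\le z<t\le L$, and $\alpha\in[0,1)$.

\begin{thm}[Converse for a narrow gap]\label{thmgap}
For every $\epsilon\in(0,1)$ there is $\Lambda_\epsilon$, depending only on $\epsilon$, such that if $h/g\ge\Lambda_\epsilon$, then
\[
r_*(\alpha,t,z)\ge(p_{\alpha,k}-\epsilon)\,h\log\frac hg.
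\]
\end{thm}
\begin{proof}See Appendix~\ref{appgap}.\end{proof}
Thus, when the gap is narrow, each honest server costs a logarithmic number of public bits, however long its key is.

\begin{thm}[Converse with leakage]\label{thmleak}
There is $c_\alpha>0$, depending only on $\alpha$, such that $r_*(\alpha,t,z)\ge c_\alpha\Phi$.
\end{thm}
\begin{proof}See Appendix~\ref{appleak}.\end{proof}

\begin{thm}[Converse for perfect privacy]\label{thmperf}
Let $t<L$, and let $T_m$ be the Chebyshev polynomial of the first kind of degree $m$. Then
\[
r_*(0,t,z)\ge\log\left(1+T_m\left(\frac{L+z+1}{L-z-1}\right)\right)\ge\Psi-1.
\]
\end{thm}
\begin{proof}See Appendix~\ref{appperf}.\end{proof}
Unlike Theorems~\ref{thmgap} and~\ref{thmleak}, this bound grows with $L$ when $m$, $g$, and $k$ are held fixed.

\subsection{Optimality Result}\label{secopt}
\begin{thm}\label{thmmain}
For all $k\ge1$ and $1\le z<t\le L$, we have
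\begin{align*}
r_*(0,t,z)&=\Theta(\Phi+\Psi),\\
r_*(\alpha,t,z)&=\Theta_\alpha(\Phi),\qquad 0<\alpha<1.
\end{align*}
The constants are absolute in the first line and depend only on $\alpha$ in the second.
\end{thm}

Theorem~\ref{thmperf} is sometimes exact. Let $k=1$. If $m\ge1$ and $L\ge64(z+1)m^2$, it gives $r_*(0,t,z)>1$, and Lemma~\ref{leminner} below gives $r_*(0,t,z)=2$. It also gives $r_*(0,L-1,L-2)\ge1+\lceil\log L\rceil$. This is attained by sending $\sum_lK_l$ and masking $F$ with one bit of $\sum_la_lK_l$, where the $a_l$ are distinct elements of the field of size $2^{\lceil\log L\rceil}$.

Nonlinear joint encoding is necessary in Theorem~\ref{thmmain}. A strategy of \cite{kc} sends at least $m+1$ bits, since otherwise $t$ servers receive nothing. The same bound holds whenever $M$ is an $\mathbb F_2$-linear function of $(R,K_{\mathcal L},F)$. To see this, let $F_1$ be the first bit of $F$, and let $\mathcal Y$ be the set of $y\in\mathbb F_2^r$ such that $y\cdot M+F_1$ depends only on the keys. This affine space omits $0$, so its dimension is less than $r$. Let $\mathcal Y_l\subseteq\mathcal Y$ be the affine subspace on which $y\cdot M+F_1$ does not depend on $K_l$. By \eqref{sec}, the $\mathcal Y_l$ have empty intersection, and by counting dimensions, so do at most $r$ of them. By \eqref{rel}, any $m$ of them intersect. Hence $r>m$.

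\subsection{Proof of Theorem~\ref{thmmain}}\label{secach}
The lower bounds follow from Theorems~\ref{thmleak} and~\ref{thmperf}, since $r_*\ge1$. For the upper bounds, if $m=0$ the user sends $F\oplus K_1\oplus\dots\oplus K_L$. We may therefore assume that $t<L$.

\subsubsection{Preliminaries}
All the strategies in this section mask the file with a string extracted from the keys.
\begin{definition}
An $(L,m,h)$ pad of length $k$, overhead $w$, and leakage $\alpha$ is a pair of functions $W\in\{0,1\}^w$ and $Y\in\{0,1\}^k$ of $L$ keys such that
\begin{itemize}
\item[(P1)] if $d(x,x')\le m$ and $W(x)=W(x')$, then $Y(x)=Y(x')$;
\item[(P2)] $H(Y|W,K_{\mathcal U})\ge(1-\alpha)k$ whenever $|\mathcal U|\le L-h$.
\end{itemize}
The pad is perfect if $\alpha=0$.
\end{definition}
Given a pad, let $M\triangleq(W,Y\oplus F)$, which has $w+k$ bits. Then (P1) gives \eqref{rel}, and (P2) gives \eqref{priv} because $I(F;M,K_{\mathcal U})=k-H(Y|W,K_{\mathcal U})$. Condition \eqref{sec} holds if $Y$ is uniform and independent of $W$, as it is for a perfect pad. Perfect pads can be truncated, and can be repeated on independent parts of the keys.

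\begin{lem}[Linear pads]\label{lemlin}
Let $1\le m<h\le L$ and $g=h-m$. For every $k\ge1$ there is a perfect $(L,m,h)$ pad of length $k$ and overhead $O(kh/g+m\log(2L/g))$. Moreover, for every integer $b\ge1$ there is a perfect $(4b,b,2b)$ pad with $12$-bit keys, length $b$, and overhead at most $24b$.
\end{lem}
\begin{proof}
Let $u$ be the least power of two with $u-1\ge8L/g$, and let $q\triangleq u^2$. By \cite{gs}, there is a tower $\mathsf E_1\subset\mathsf E_2\subset\cdots$ of function fields with full constant field $\mathbb F_q$ such that $\mathsf E_1$ is rational, each step is Galois of degree $u$, and $\mathsf E_i$ has genus at most $u^i$ and at least $(u-1)u^i$ rational places.

For $i\ge2$ and each divisor $j$ of $u$, the Galois group of $\mathsf E_i/\mathsf E_{i-1}$ has a subgroup of order $j$. Its fixed field has at least $(u-1)u^i/j$ rational places and, by the Riemann--Hurwitz formula, genus at most $u^i/j$. Hence, for every $\Delta=2^a$ with $a\in\mathbb Z$, some function field over $\mathbb F_q$ has genus at most $\Delta$ and at least $(u-1)\Delta$ rational places; for $\Delta\le u$ we take $\mathsf E_1$. Choosing $g/8<\Delta\le g/4$ gives a field of genus $\gamma\le g/4$ with distinct rational places $P_0,\dots,P_L$.

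Suppose first that $g\le m$. Let $\mathcal V_1\subset\mathcal V_2$ be the Riemann--Roch spaces of $(m+2\gamma-1)P_0$ and $(h-1)P_0$. By the Riemann--Roch theorem, their dimensions are $m+\gamma$ and $h-\gamma$, evaluation of $\mathcal V_1$ at any $m$ of $P_1,\dots,P_L$ is onto, and evaluation of $\mathcal V_2$ at any $h$ of them is one-to-one. For keys $x\in\mathbb F_q^L$, let $W$ list the sums $\sum_lx_lv(P_l)$ for $v$ in a basis of $\mathcal V_1$. Let $Y$ list them for the vectors that complete this basis to one of $\mathcal V_2$.

The first evaluation property shows that $d(x,x')\le m$ and $W(x)=W(x')$ force $x=x'$. The second shows that $(W,Y)$ is uniform given any $L-h$ keys. This pad has overhead at most $2m\log q$ and length $(g-2\gamma)\log q\ge(g/2)\log q$. For $(L,m,h)=(4b,b,2b)$ we have $q=2^{12}$, which proves the last claim. In general, $\lceil2k/(g\log q)\rceil$ repetitions have overhead at most $4km/g+2m\log q$, and $\log q=O(\log(2L/g))$.

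Suppose now that $g>m$. Let $c\triangleq\lfloor h/(2m)\rfloor$, and split the servers into $L'\triangleq\lceil L/c\rceil\le8mL/g$ groups of size at most $c$. Any $h$ servers meet at least $2m$ groups, and any $m$ servers meet at most $m$. We can therefore apply a perfect $(L',m,2m)$ pad to the modulo-two sums of the keys in each group. The overhead is $O(k+m\log(2L'/m))=O(k+m\log(2L/g))$.
\end{proof}
We call the $(4b,b,2b)$ pad of Lemma~\ref{lemlin} the \emph{outer pad}. The nonlinear pads rely on the following fact about binary expansions of points in $[0,1)$.
\begin{itemize}
\item[(Q)] Two points with the same second digit and different first digits are more than $1/4$ apart modulo one.
\end{itemize}

\begin{lem}[Inner pads]\label{leminner}
Let $m',z'\ge0$ and $L'\ge(z'+1)\max(1,64m'^2)$. There is a perfect $(L',m',L'-z')$ pad of length one and overhead at most one.
\end{lem}
\begin{proof}
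The keys are single bits. If $m'=0$, let $Y$ be their parity. Otherwise, let $a\triangleq64m'^2$ and take $z'+1$ disjoint sets of $a$ servers, with key vectors $x^{(0)},\dots,x^{(z')}$. Let $\rho:\{0,1\}^a\to\llbracket0,2^a-1\rrbracket$ be a bijection that lists the words in order of nondecreasing Hamming weight. Let $Y$ and $W$ be the first and second binary digits of
\[
\tau\triangleq2^{-a}\sum_{j=0}^{z'}\rho(x^{(j)})\bmod1.
\]
Flipping one bit moves a word to an adjacent weight, so it changes $\rho$ by less than $2\binom a{a/2}\le2^{a+1}/\sqrt a$. Hence $m'$ flips move $\tau$ by less than $2m'/\sqrt a=1/4$, and (Q) gives (P1). Any $z'$ servers miss one of the sets entirely, so given their keys $\tau$ is uniform on the multiples of $2^{-a}$. This gives (P2).
\end{proof}

\subsubsection{Coding scheme and analysis for $\alpha=0$}\label{secperf}
If $m+z>L/100$, then $g<0.99L$ and $\log(2L/g)=O(\log(L/g))$. Lemma~\ref{lemlin} and \eqref{elem} then give a perfect pad of overhead $O(\Phi+\Psi)$. Assume now that $m+z\le L/100$, so that $L\ge200$.

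\textit{Coding scheme:} Define
\[
b\triangleq\left\lceil23m\sqrt{z/L}+512m^2/L\right\rceil,\qquad m'\triangleq\lfloor m/b\rfloor,\qquad z'\triangleq\lfloor z/b\rfloor.
\]
Form $4b$ disjoint blocks of $(z'+1)\max(1,64m'^2)$ servers each. This takes at most $4(z+b)\max(1,64m^2/b^2)$ servers. That number is at most $L$, because $b\le0.08L$ and each of $256zm^2/b^2$ and $256m^2/b$ is at most $L/2$. Run $12$ independent inner pads in each block, and use their outputs as that block's key in the outer pad. Let $Y$ be the output of the outer pad, and let $W$ collect the overhead of all the pads.

\textit{Analysis of recoverability:} If $d(x,x')\le m$, then at most $b$ blocks contain more than $m'$ differences. If also $W(x)=W(x')$, then all other blocks have equal inner outputs. Property (P1) of the outer pad gives $Y(x)=Y(x')$.

\textit{Analysis of privacy:} At most $b$ blocks contain more than $z'$ of the $z$ colluding servers. Condition on the colluders' keys, on all keys in these blocks, and on the overhead of all inner pads. The outputs of the remaining blocks, at least $3b$ in number, are still independent and uniform. Hence $Y$ is uniform even given the overhead of the outer pad.

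\textit{Resources needed:} The pad has length $b$ and overhead at most $72b$. With $\lceil k/b\rceil$ repetitions, the overhead is $O(k+m\sqrt{z/L}+m^2/L)$, which is $O(\Phi+\Psi)$ by \eqref{elem}.

\subsubsection{Coding schemes and analysis for $0<\alpha<1$}
It suffices to construct an $(L,m,h)$ pad $(W,Y)$ of length $k$, leakage $\alpha$, and overhead $O_\alpha(\Phi)$. Indeed, let $(W',Y')$ be the perfect pad of Section~\ref{secperf} for $z=1$, run on independent keys. Then $((W,W'),Y\oplus Y')$ is a pad of leakage $\alpha$ for which \eqref{sec} also holds. The extra overhead is $O(\Phi)$, because $\Phi$ is nondecreasing in $z$ and the value of $\Psi$ at $z=1$ is $O(m/\sqrt L)=O(1+m^2/h)$.

Fix $\beta\ge1$, depending only on $\alpha$, such that $\sum_{a\in\mathbb Z}e^{-4\beta a^2}\le2^{\alpha/128}$, and let $\eta\triangleq2^{-13}/\beta$.

\medskip
\noindent\textbf{Case 1: $m>\eta h$.} Here $\log(2h/g)=O_\alpha(\log(h/g))$, so overhead $O_\alpha(kh/g+m\log(2h/g))$ is enough. To obtain it we may assume that $g\le m$. Otherwise, we raise $z$ until $g=m$, which strengthens (P2) and makes this bound $O_\alpha(k+m)$.

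\textit{Coding scheme:} Let $L'$ be the least power of two with $L'\ge h^2/(\alpha g)$. Each key consists of a label $J_l\in\llbracket1,L'\rrbracket$ and a string $Z_l$. Apply a perfect $(L',m,m+\lceil g/2\rceil)$ pad from Lemma~\ref{lemlin} to the virtual keys $\bigoplus_{l:J_l=j}Z_l$, $j\in\llbracket1,L'\rrbracket$. Call two distinct histograms of labels adjacent if relabeling $m$ servers turns one into the other. Each histogram has fewer than $\binom{L'+m}m^2$ neighbors, so this graph has a proper coloring with that many colors. Append the color of the actual histogram to $W$.

\textit{Analysis of recoverability:} Suppose that $x$ and $x'$ agree outside a set of $m$ servers and have the same $W$. Their histograms are then equal, so these $m$ servers carry the same multiset of labels under $x$ and $x'$. At most $m$ virtual keys differ, and (P1) follows.

\textit{Analysis of privacy leakage:} The expected number of pairs of honest servers with equal labels is at most $h^2/(2L')\le\alpha g/2$. By Markov's inequality, with probability at least $1-\alpha$ the honest servers carry at least $h-\lfloor g/2\rfloor=m+\lceil g/2\rceil$ distinct labels. Given such labels and the colluders' keys, the corresponding virtual keys are independent and uniform, so $Y$ is uniform given $W$. Hence $H(Y|W,K_{\mathcal U},J_{\mathcal L})\ge(1-\alpha)k$.

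\textit{Resources needed:} Since $g\le m\le L'$, the overhead is $O(kh/g+m\log(2L'/g))=O_\alpha(kh/g+m\log(2h/g))$.

\medskip
\noindent\textbf{Case 2: $m\le\eta h$.} Let $b$ be the least power of two with $b\ge\max(1,2^{14}\beta m^2/h)$, let $q$ be the least power of two with $q\ge\max(4,8m/b)$, and let $B\triangleq64b$. Then
\begin{align}
\beta Bq^2\le\max\left(2^{10}\beta b,\ 2^{14}\beta m^2/b\right)\le h,\label{mix}
\end{align}
where we used $b\le\max(1,2^{15}\beta m^2/h)$ and $1\le m\le\eta h$.

\textit{Coding scheme:} Each key consists of a label $J_l\in\llbracket1,B\rrbracket$ and a bit $Z_l$. Define counters $C_j\triangleq\sum_{l:J_l=j}Z_l\bmod q$. The first binary digits of $C_j/q$, $j\le48b$, form the $4b$ keys of the outer pad. Let $Y$ be its output. Let $W$ consist of its overhead and the second digits of the same numbers.

\textit{Analysis of recoverability:} Changing $m$ keys changes the sums, before reduction modulo $q$, by at most $2m$ in total. By (Q), if $W$ is unchanged, then at most $2m/(q/4)\le b$ first digits change. Hence $Y$ is unchanged.

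\textit{Analysis of privacy leakage:} Represent a frequency $\xi\in\mathbb Z_q^B$ by integers in $(-q/2,q/2]$. The contribution of one honest server to $C\triangleq(C_j)_j$ has Fourier coefficient at $\xi$ of modulus at most
\[
\frac1B\sum_j\cos\frac{\pi\xi_j}q\le1-\frac4{Bq^2}\sum_j\xi_j^2\le\exp\Big(-\frac4{Bq^2}\sum_j\xi_j^2\Big).
\]
By Fourier inversion and \eqref{mix}, given the colluders' keys, each value of $C$ has probability at most
\[
q^{-B}\Big(\sum_{a\in\mathbb Z}e^{-4\beta a^2}\Big)^B\le q^{-B}2^{\alpha b/2}.
\]
The conditional law of $C$ thus has divergence at most $\alpha b/2$ from the uniform law. For uniform $C$, the string $Y$ is uniform and independent of $W$. The data processing inequality therefore gives $b-H(Y|W,K_{\mathcal U})\le\alpha b/2$.

To obtain length $k$, run $\lceil k/b\rceil$ independent copies. Their output has some length $\ell\in\llbracket k,k+b\rrbracket$ and conditional entropy at least $\ell-\alpha\ell/2$. Take $2^{\lfloor\log(\ell/k)\rfloor}\ge\ell/(2k)$ disjoint $k$-bit substrings of it. By subadditivity, their average conditional entropy is at least $k-\alpha k$. Select one with fresh bits of $K_1$, and append these bits to $W$. The selected substring satisfies (P1) and (P2).

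\textit{Resources needed:} The overhead is $O(k+b)=O_\alpha(k+m^2/h)$, which is $O_\alpha(\Phi)$ by \eqref{elem}. This completes the proof of Theorem~\ref{thmmain}.

\section{Exact Trade-Off for Non-Colluding Servers}\label{secsharp}
We now show that the constant in Theorem~\ref{thmgap} is optimal when $z=1$.

\subsection{Optimality Result}
\begin{thm}\label{thmsharp}
Fix $k\ge1$ and $\alpha\in[0,1)$. If $t\ge2$ and $L/t\to\infty$, then
\[
r_*(\alpha,t,1)=(p_{\alpha,k}+o(1))\,L\log\frac Lt.
\]
\end{thm}
The distortion-rate function appears for the following reason. Each server is given a guess of the file that carries at most $\alpha k$ bits of information. The user then pays about $\log(L/t)$ bits only for the servers whose guess is wrong, and a covering code hides which servers these are.

\subsection{Proof of Theorem~\ref{thmsharp}}
The converse is Theorem~\ref{thmgap} with $h=L-1$ and $g=t-1$. We prove achievability.

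\subsubsection{Preliminaries}
\begin{lem}\label{lemcover}
Let $\mathcal X_1,\dots,\mathcal X_A\subseteq\mathbb F_2^\ell$ each have density at least $\sigma>0$. There is a subspace $\mathcal D$ of dimension at most $\log(1/\sigma)+O(A\log(2\ell))$ such that every coset of $\mathcal D$ meets every $\mathcal X_i$.
\end{lem}
\begin{proof}
Let $\mathcal D$ be spanned by $a\triangleq\lceil\log(1+2A/\sigma)\rceil$ independent uniform vectors. Their $2^a-1$ nonempty sums are uniform and pairwise independent. By Chebyshev's inequality, a given point lies outside $\mathcal X_i+\mathcal D$ with probability at most $1/((2^a-1)\sigma)\le1/(2A)$. So for some choice of $\mathcal D$, the complement of every $\mathcal X_i+\mathcal D$ has density at most $1/2$. Adding a uniform vector $v$ to $\mathcal D$ replaces such a complement $\mathcal E$ by $\mathcal E\cap(\mathcal E+v)$, which squares its density on average. Hence $\lceil\log(\ell+1)\rceil$ well-chosen vectors make it empty. We do this for each $i$.
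\end{proof}

Fix $\epsilon\in(0,1)$, let $N\triangleq2^k$, and view $F$ as an element of $\mathbb F_N$. Let $J$ be the least power of two with $J\ge N/\epsilon$, let $j\triangleq\lceil p_{\alpha,k}J/(N-1)\rceil\le J/N$, and let $p'\triangleq j(N-1)/J$. Then
\begin{align}
p_{\alpha,k}\le p'\le\min(p_{\alpha,k}+\epsilon,\ 1-1/N).\label{pprime}
\end{align}
Fix a map $\psi:\mathbb Z_J\to\mathbb F_N$ that takes each nonzero value exactly $j$ times.

Let $q$ be the least power of two with $q\ge2NL/g$. Fix an injection $\iota:\mathbb F_N\to\mathbb F_q$, and elements $a_1,\dots,a_L\in\mathbb F_q$ among which no value occurs more than $g$ times. Call a line in $\mathbb F_q^2$ a \emph{file line} if its slope lies in $\iota(\mathbb F_N)$. For $(s,\rho)\in\mathbb F_N\times\mathbb Z_J$, let $\mathcal X_{s,\rho}$ be the set of $x\in\mathbb F_q^L$ such that
\begin{itemize}
\item[(i)] the points $(a_l,x_l)$ of the servers with $\psi(l+\rho)\ne0$ lie on one line of slope $\iota(s)$;
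\item[(ii)] no $t$ servers with $\psi(l+\rho)=0$ have their points on a common file line.
\end{itemize}
These sets are invariant under addition of a constant vector.

Condition (i) involves at most $p'L+J$ servers. To satisfy (ii), choose the remaining coordinates one at a time. Each point lies on $N$ file lines, so at any stage at most $NL/g\le q/2$ file lines carry the points of $g$ of these servers. Each such line excludes one value of the next coordinate. Hence $\mathcal X_{s,\rho}$ has density at least $q^{-p'L-J}2^{-L}$.

Apply Lemma~\ref{lemcover} to these $NJ$ sets, and enlarge $\mathcal D$ to contain the constant vectors. We obtain an $\mathbb F_2$-subspace $\mathcal D\subseteq\mathbb F_q^L$ with
\[
\dim\mathcal D\le p'L\log(L/g)+O_{k,\epsilon}(L).
\]
For each $(s,\rho)$, fix a representative in $\mathcal X_{s,\rho}$ of each coset of $\mathcal D$.

\subsubsection{Coding scheme and analysis}
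Let $K_l=(X_l,Z_l)\in\mathbb F_q\times\mathbb F_N^2$ and $R=(R_0,R_1,R_2)\in\mathbb Z_J\times\mathbb F_q\times\mathbb F_N$, and write $X\triangleq(X_l)_{l\in\mathcal L}$.

\textit{Coding scheme:} Define the guesses $G_l\triangleq F+\psi(l+R_0)$. Let $S\in\mathcal X_{F,R_0}$ be the representative of the coset $X+\mathcal D$ in $\mathcal X_{F,R_0}$, plus $(R_1,\dots,R_1)$. The user publishes $S-X\in\mathcal D$ and, for each $l$, the pair $(G_l,R_2+G_lF)+Z_l$. Server $l$ recovers $(S_l,G_l,R_2+G_lF)$.

\textit{Resources needed:} The message has $\dim\mathcal D+2kL\le(p_{\alpha,k}+\epsilon+o(1))L\log(L/t)$ bits, and $\epsilon$ is arbitrary.

\textit{Analysis of recoverability:} Consider $t$ servers. If two of them have different guesses, their values $R_2+G_lF$ determine $F$. Otherwise they have a common guess $G$. If $G=F$, then by (ii) their points $(a_l,S_l)$ are not on a common file line. If $G\ne F$, then by (i) the points are on a line of slope $\iota(F)$, and this line is unique because the $a_l$ are not all equal. The servers can thus tell the two cases apart and find $F$ in each.

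\textit{Analysis of security:} Given $(F,R)$ and the coset $X+\mathcal D$, the vector $S$ is a fixed element of this coset and $X$ is uniform on it. So $S-X$ is uniform on $\mathcal D$. The rest of $M$ is masked by the $Z_l$. Hence $M$ is independent of $(F,R,S)$, which gives \eqref{sec}.

\textit{Analysis of privacy leakage:} We have
\begin{align*}
I(F;M,K_l)&\stackrel{(a)}=I(F;S_l,G_l,R_2+G_lF)\\
&\stackrel{(b)}=I(F;G_l)\\
&=k-H_b(p')-p'\log(N-1)\\
&\stackrel{(c)}\le\alpha k,
\end{align*}
where (a) holds because $M$ is independent of $(F,R,S)$ and, given $M$, the key $K_l$ and the recovered triple determine each other; (b) holds because $R_1$ and $R_2$ mask the other two entries; and (c) follows from \eqref{fano} and \eqref{pprime}.

\section{Concluding Remarks}\label{secend}
With unlimited keys, the public communication needed to store a file has order $\Phi$ for each fixed leakage $\alpha\in(0,1)$, and order $\Phi+\Psi$ under perfect privacy. For non-colluding servers, a fixed file length, and $t=o(L)$, the trade-off between leakage and communication is asymptotically a distortion-rate function. We have not determined the leading constant for general $z\ge2$. For a one-bit file with $(\alpha,t,z)=(0,3,2)$, for example, we do not know whether the constant $1/2$ of Theorem~\ref{thmgap} is attained. Our bounds also leave open how the term $\Psi$ emerges when $\alpha$ tends to zero with $L$.

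\appendices
\section{Proof of Theorem~\ref{thmgap}}\label{appgap}
Fix an $(\alpha,t,z)$ strategy of length $r$, and write $p\triangleq p_{\alpha,k}$. We use three facts in the appendices.
\begin{itemize}
\item[(F1)] If the same message can occur with $(F,K_{\mathcal L})=(s,x)$ and with $(s',x')$, where $s\ne s'$, then $x$ and $x'$ agree in at most $t-1$ positions, so $d(x,x')>m$. This follows from \eqref{rel}.
\item[(F2)] If $|\mathcal U|\le z$, every estimate of $F$ from $(M,K_{\mathcal U})$ is wrong with probability at least $p$. This follows from \eqref{priv} and Fano's inequality.
\item[(F3)] For every $\mathcal U\subseteq\mathcal L$, we have $n|\mathcal U^c|-H(K_{\mathcal U^c}|M,F,K_{\mathcal U})=I(K_{\mathcal U^c};M|F,K_{\mathcal U})\le r$.
\end{itemize}
The plan is to show that, if $r$ is too small, the keys for two different files can be coupled to agree more often than (F1) allows.

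Fix $\mathcal B\subset\mathcal L$ with $|\mathcal B|=z-1$. Let $\pi$ be an independent uniform ordering of the other $h+1$ servers. Define $X_i\triangleq K_{\pi(i)}$, $X^i\triangleq(X_1,\dots,X_i)$, $V\triangleq(M,K_{\mathcal B},\pi)$, and
\[
c_i\triangleq I(X_{i+1};F,X^i|V),\qquad i\in\llbracket0,h\rrbracket.
\]
Since $\pi$ is uniform, $c_i=I(X_j;F,X^i|V)$ for every $j>i$. In particular, $c_i$ is nondecreasing in $i$. By the chain rule and (F3), $\sum_ic_i\le(h+1)n-H(X^{h+1}|V,F)\le r$. Therefore
\begin{align}
(h-i)c_i\le r.\label{ci}
\end{align}

Let $\delta\triangleq\epsilon/4$ and $\Lambda\triangleq h/g$. We may assume that $p>\epsilon$ and $r\le h\log\Lambda$, since otherwise the theorem holds. Define
\[
A\triangleq\lceil32\delta^{-4}\log\Lambda\rceil,\qquad w\triangleq\lfloor\delta h/A\rfloor,\qquad\lambda\triangleq\frac{\delta^2w}{4g}.
\]
As $h\ge\Lambda$, we can choose $\Lambda_\epsilon$ so that $\Lambda\ge\Lambda_\epsilon$ implies $w\ge\delta h/(2A)$, $\lambda\ge\Lambda^{1-\delta}$, and $\log\Lambda\ge1/\delta$. By \eqref{ci}, $c_{Aw}\le2\log\Lambda$. Hence there is $i\in\{0,w,\dots,(A-1)w\}$ such that
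\begin{align}
c_{i+w}-c_i\le\delta^4/16.\label{flat}
\end{align}

Fix this $i$, and let $j\in\llbracket i+1,i+w\rrbracket$. Let $\nu_j$ be the law of $X_j$ given $V$. Let $f_j$ and $\hat f_j$ be the densities, with respect to $\nu_j$, of the laws of $X_j$ given $(V,F,X^i)$ and given $(V,F,X^{j-1})$, respectively. Let $\tilde f_j\triangleq f_j\mathbf 1\{f_j\le\lambda\}$. The expected divergence of $\hat f_j\nu_j$ from $f_j\nu_j$ is $c_{j-1}-c_i$. So \eqref{flat} and the inequalities of Pinsker and Jensen give
\begin{align}
\mathbb E\int[f_j-\hat f_j]^+\,d\nu_j\le\delta^2/4.\label{pinsker}
\end{align}
Define $\theta\triangleq\mathbb P[f_j(X_j)\le\lambda]$, which does not depend on $j$ because $\pi$ is uniform.

\begin{lem}\label{lemtheta}
We have $\theta\le1-p+\delta$.
\end{lem}
\begin{proof}
Suppose that $\theta>1-p+\delta$. Given $V$, draw two independent copies $(F,X^i)$ and $(F',X'^i)$, and mark with a prime the densities of the second copy. For $j=i+1,\dots,i+w$ in turn, draw $(X_j,X'_j)$ from a maximal coupling of $\hat f_j\nu_j$ and $\hat f'_j\nu_j$. At each step, each copy has its correct transition law given the past of both. Consequently, given $V$, the sequence $(F,X^{i+w})$ has its correct law and is independent of $(F',X'^i)$. The same holds with the copies exchanged.

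The copies share $M$ and the $z-1$ keys $K_{\mathcal B}$. By (F1), if $F\ne F'$, then $X_j=X'_j$ for at most $g$ indices $j$. Hence
\begin{align}
g\ge\sum_{j=i+1}^{i+w}\mathbb E\left[\mathbf 1\{F\ne F'\}\int\min(\hat f_j,\hat f'_j)\,d\nu_j\right].\label{agree}
\end{align}
Since $\tilde f_j\le\min(f_j,\lambda)$, and likewise for the second copy, we have pointwise
\begin{align}
\lambda\min(\hat f_j,\hat f'_j)&\ge\min(\hat f_j,\tilde f_j)\min(\hat f'_j,\tilde f'_j)\nonumber\\
&\ge\tilde f_j\tilde f'_j-\tilde f'_j[f_j-\hat f_j]^+-\tilde f_j[f'_j-\hat f'_j]^+.\label{point}
\end{align}
Given $V$, the function $\tilde f'_j$ is independent of $(f_j,\hat f_j)$, and $\mathbb E[\tilde f'_j(x)|V]\le1$ on the support of $\nu_j$. By \eqref{pinsker} and symmetry, each subtracted term in \eqref{point} has expected integral at most $\delta^2/4$.

For the first term, define
\[
\theta_s(V,x)\triangleq\mathbb E[\mathbf 1\{F=s\}\tilde f_j(x)\,|\,V]=\mathbb P[F=s,\ f_j(X_j)\le\lambda\,|\,V,X_j=x],
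\]
where the equality is Bayes' rule. Writing $\theta_s$ for $\theta_s(V,X_j)$, we have
\begin{align*}
\mathbb E\left[\mathbf 1\{F\ne F'\}\int\tilde f_j\tilde f'_j\,d\nu_j\right]
&\stackrel{(a)}=\mathbb E\sum_{s\ne s'}\theta_s\theta_{s'}\\
&\stackrel{(b)}\ge\mathbb E\Big[\Big(\sum_s\theta_s-\max_s\theta_s\Big)^2\Big]\\
&\stackrel{(c)}\ge(\theta-(1-p))^2\ge\delta^2,
\end{align*}
where
\begin{itemize}
\item[(a)] holds by the conditional independence of $(F,X^i)$ and $(F',X'^i)$;
\item[(b)] holds because $\sum_s\theta_s^2\le(\max_s\theta_s)\sum_s\theta_s$;
\item[(c)] follows from Jensen's inequality, $\mathbb E\sum_s\theta_s=\theta$, and $\mathbb E\max_s\theta_s\le\mathbb E\max_s\mathbb P[F=s|V,X_j]\le1-p$. The last bound is (F2) for the $z$ servers $\mathcal B\cup\{\pi(j)\}$.
\end{itemize}
Now \eqref{agree} and \eqref{point} give $g\ge w\delta^2/(2\lambda)=2g$, a contradiction.
\end{proof}

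Since $u\log u\ge-1$ for $u\ge0$, Lemma~\ref{lemtheta} yields
\[
c_i=\mathbb E\int f_j\log f_j\,d\nu_j\ge(1-\theta)\log\lambda-1\ge(p-\delta)(1-\delta)\log\Lambda-1.
\]
Finally, $i\le\delta h$ and \eqref{ci} give $r\ge(1-\delta)hc_i\ge(p-4\delta)h\log\Lambda$.

\section{Proof of Theorem~\ref{thmleak}}\label{appleak}
Fix an $(\alpha,t,z)$ strategy of length $r$ and a set $\mathcal U$ of $z$ servers. Let $V\triangleq(M,K_{\mathcal U})$.

\begin{lem}\label{lemhan}
We have $r\ge(1-\alpha)kh/g$.
\end{lem}
\begin{proof}
For $\mathcal S\subseteq\mathcal U^c$ with $|\mathcal S|=g$, conditions \eqref{rel} and \eqref{priv} give
\[
H(K_{\mathcal S}|V,F)=H(K_{\mathcal S}|V)-H(F|V)\le gn-(1-\alpha)k.
\]
By Han's inequality, $H(K_{\mathcal U^c}|V,F)/h$ is at most the average of $H(K_{\mathcal S}|V,F)/g$ over these sets. The claim follows from (F3).
\end{proof}

\begin{lem}\label{lemmarton}
We have $r\ge p_{\alpha,k}\,m^2/(2h)$.
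\end{lem}
\begin{proof}
Let $\mu_{v,s}$ be the law of $K_{\mathcal U^c}$ given $(V,F)=(v,s)$, and let $Q$ be the uniform law. Marton's inequality \cite{marton} states that any law $\mu$ can be coupled with a product law $Q$ on $h$ coordinates so that the expected Hamming distance is at most $\sqrt{hD(\mu\|Q)/2}$. This holds with the divergence in nats, and hence also in bits.

Suppose that, for some $v$, two files $s$ satisfy $D(\mu_{v,s}\|Q)\le m^2/(2h)$. Joining their couplings with $Q$ gives two key vectors at expected distance at most $m$, contrary to (F1). So for each $v$ there is at most one such file, and we may use it as an estimate of $F$. By (F2), $D(\mu_{V,F}\|Q)>m^2/(2h)$ with probability at least $p_{\alpha,k}$. By (F3), $\mathbb E\,D(\mu_{V,F}\|Q)\le r$.
\end{proof}

By \eqref{fano}, $H_b(p_{\alpha,k})+p_{\alpha,k}\ge1-\alpha$. Hence $p_{\alpha,k}\ge2\epsilon$ for some $\epsilon>0$ that depends only on $\alpha$. If $h/g\ge\Lambda_\epsilon$, Theorem~\ref{thmgap} gives $r\ge\epsilon m\log(h/g)$. Otherwise, Lemma~\ref{lemmarton} gives
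\[
m\log\frac hg=m\log\Big(1+\frac mg\Big)\le\frac{2m^2}g\le\frac{2\Lambda_\epsilon m^2}h\le\frac{2\Lambda_\epsilon}\epsilon\,r.
\]
In both cases $m\log(h/g)=O_\alpha(r)$. Together with Lemma~\ref{lemhan}, this proves the theorem.

\section{Proof of Theorem~\ref{thmperf}}\label{appperf}
Fix a $(0,t,z)$ strategy of length $r$, two distinct files $s,s'$, and a message $a$ with $\mathbb P[M=a]\ge2^{-r}$. Let $f$ and $f'$ be the densities, with respect to the uniform law, of $K_{\mathcal L}$ given $(F,M)=(s,a)$ and given $(F,M)=(s',a)$. Inner products are also taken under the uniform law. By Bayes' rule and \eqref{sec},
\[
f(x)=\frac{\mathbb P[M=a|F=s,K_{\mathcal L}=x]}{\mathbb P[M=a]}\le2^r.
\]
As $f$ has mean one, $\|f\|^2\le2^r$. The same holds for $f'$.

Let $E_l$ be the operator that averages over the $l$th key. These operators are commuting orthogonal projections. Hence
\[
\Pi_{\mathcal S}\triangleq\prod_{l\in\mathcal S}(\mathrm{Id}-E_l)\prod_{l\notin\mathcal S}E_l,\qquad\mathcal S\subseteq\mathcal L,
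\]
are mutually orthogonal projections that sum to the identity. The operator $\mathcal N\triangleq\sum_l(\mathrm{Id}-E_l)$ multiplies the range of $\Pi_{\mathcal S}$ by $|\mathcal S|$. The function $\Pi_{\mathcal S}f$ depends only on the marginal of $f$ on $\mathcal S$, so \eqref{priv} with $\alpha=0$ gives
\begin{align}
\Pi_{\mathcal S}f=\Pi_{\mathcal S}f'\qquad\text{if }|\mathcal S|\le z.\label{low}
\end{align}

Define
\[
P(u)\triangleq T_m\left(\frac{L+z+1-2u}{L-z-1}\right).
\]
Then $|P|\le1$ on $[z+1,L]$ and $P\ge1$ on $[0,z]$. The operator $P(\mathcal N)$ is a linear combination of products of at most $m$ of the $E_l$. So $P(\mathcal N)f'$ vanishes at distance greater than $m$ from the support of $f'$. We obtain
\begin{align*}
0&\stackrel{(a)}=\langle f,P(\mathcal N)f'\rangle\\
&=\sum_{\mathcal S\subseteq\mathcal L}P(|\mathcal S|)\langle\Pi_{\mathcal S}f,\Pi_{\mathcal S}f'\rangle\\
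&\stackrel{(b)}\ge P(0)-\sum_{|\mathcal S|>z}\|\Pi_{\mathcal S}f\|\,\|\Pi_{\mathcal S}f'\|\\
&\stackrel{(c)}\ge P(0)-(2^r-1),
\end{align*}
where
\begin{itemize}
\item[(a)] holds by (F1);
\item[(b)] holds because $\Pi_\emptyset f=\Pi_\emptyset f'=1$ and, by \eqref{low}, the terms with $1\le|\mathcal S|\le z$ are nonnegative;
\item[(c)] follows from the Cauchy--Schwarz inequality and $\sum_{\mathcal S\ne\emptyset}\|\Pi_{\mathcal S}f\|^2=\|f\|^2-1\le2^r-1$, with the same bound for $f'$.
\end{itemize}
This proves the first inequality of the theorem. For the second, let $y\triangleq\frac{\sqrt L+\sqrt{z+1}}{\sqrt L-\sqrt{z+1}}$. Then $\frac{L+z+1}{L-z-1}=\frac{y+y^{-1}}2$, so $P(0)=\frac{y^m+y^{-m}}2\ge2^{\Psi-1}$.

\begin{thebibliography}{99}
\bibitem{shamir} A. Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol. 22, no. 11, 1979.
\bibitem{blakley} G. R. Blakley, ``Safeguarding cryptographic keys,'' in \emph{Proc. National Computer Conf.}, 1979.
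\bibitem{chou} R. A. Chou, ``Quantifying the cost of privately storing data in distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{kc} M. Keshvari and R. A. Chou, ``Communication and privacy trade-offs in distributed storage with shared secret keys,'' arXiv:2610.39112, 2026.
\bibitem{chou2} R. A. Chou, ``Distributed secret sharing over a public channel from correlated random variables,'' arXiv:2110.10307, 2021.
\bibitem{sultana} R. Sultana and R. A. Chou, ``Secret sharing schemes from correlated random variables and rate-limited public communication,'' arXiv:2505.04076, 2025.
\bibitem{daza} V. Daza, J. Herranz, P. Morillo, and C. R\`afols, ``CCA2-secure threshold broadcast encryption with shorter ciphertexts,'' in \emph{Proc. ProvSec}, 2007.
\bibitem{ccx} I. Cascudo, R. Cramer, and C. Xing, ``Bounds on the threshold gap in secret sharing and its applications,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
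\bibitem{bgk} A. Bogdanov, S. Guo, and I. Komargodski, ``Threshold secret sharing requires a linear-size alphabet,'' \emph{Theory of Computing}, vol. 16, no. 2, pp. 1--18, 2020.
\bibitem{dors} Y. Dodis, R. Ostrovsky, L. Reyzin, and A. Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J. Comput.}, vol. 38, no. 1, 2008.
\bibitem{cc} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{lt} J.-P. Linnartz and P. Tuyls, ``New shielding functions to enhance privacy and prevent misuse of biometric templates,'' in \emph{Proc. AVBPA}, 2003.
\bibitem{kz} J. Kamp and D. Zuckerman, ``Deterministic extractors for bit-fixing sources and exposure-resilient cryptography,'' \emph{SIAM J. Comput.}, vol. 36, no. 5, 2007.
\bibitem{cf} G. Cohen and P. Frankl, ``Good coverings of Hamming spaces with spheres,'' \emph{Discrete Math.}, vol. 56, 1985.
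\bibitem{marton} K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol. 24, no. 2, 1996.
\bibitem{rt} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.
\bibitem{cfm} F. R. K. Chung, V. Faber, and T. A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol. 7, no. 3, 1994.
\bibitem{gs} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, no. 2, pp. 248--273, 1996.
\end{thebibliography}
\end{document}
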